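# Boundary controls forgotten by heat equations with analytic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary control acts on a heat equation with memory and is switched off before the final time. We ask how much of it can be recovered from the final state. We assume that the Laplace transforms of the kernels are holomorphic near infinity in a sector wider than a half plane, and that the memory does not cancel out. Equations of fractional type must also satisfy a sector condition and a regular variation condition. We prove that the final state determines the control up to finitely many time profiles, all generated by the convolution powers of one profile which depends only on the kernels. This profile is zero for the Coleman–Gurtin equation with a completely monotone kernel. It can be nonzero when a completely monotone kernel acts on the time derivative, and an example attains our bound at every time. We deduce that the reachable sets grow strictly with time, and that a nonzero switched-off control never steers a nonzero compactly supported initial state to zero.

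## 1 Introduction

We consider the equation
$$
K*w'=\Delta w+N*\Delta w,\qquad w(0)=w_0 \tag{1}
$$
in a bounded connected open set $\Omega\subset\mathbb R^d$ with $C^2$ boundary. Here $*$ denotes convolution in time, and $K=k_0\delta+K_0$, where $\delta$ is the Dirac mass. The choice $K=\delta$ gives the Coleman–Gurtin equation. The choice $K=t^{-\alpha}/\Gamma(1-\alpha)$, $N=0$ gives the Caputo diffusion equation.

A control $f$ acts on a nonempty relatively open set $\Gamma_a\subseteq\partial\Omega$:
$$
w=f\ \text{ on }\Gamma_a,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma_a. \tag{2}
$$
We write $w_f(t;w_0)$ for the solution, $w_f(t)$ when $w_0=0$, and $E(t)w_0$ when $f=0$. States and controls may be complex valued. We denote by $A$ the Dirichlet Laplacian in $L^2(\Omega)$, and put $\operatorname{Dom}A^\infty=\bigcap_n\operatorname{Dom}A^n$.

The solution depends on the kernels only through the *symbol*
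$$
\phi(\lambda)=\frac{\lambda\hat K(\lambda)}{1+\hat N(\lambda)},
$$
where the hat denotes the Laplace transform. If $\phi(\lambda)=c_1\lambda+c_0$ is affine, then $w_f$ solves the memoryless equation $c_1w'+c_0w=\Delta w$.

Pandolfi [14] studied (1)–(2) with controls in $\mathcal D(\Gamma_a\times(0,T))$, that is, smooth and compactly supported. He proved that the map $f\mapsto w_f(T)$ has dense range. He also proved that, outside a discrete set of times, this range does not contain the range of $E(T)$, unless the system reduces to the heat equation. Our question concerns the kernel of the same map: *which controls leave no trace in the final state?*

**Definition 1.** A control $f\in L^2(0,T;L^2(\Gamma_a))$ is *switched off* if it vanishes on $(T-a,T)$ for some $a>0$. It is *forgotten* if it is switched off and $w_f(T)=0$.

The controls of [14] are switched off. For the heat equation, every switched-off control produces a state in $\operatorname{Dom}A^\infty$. In a smooth domain, moreover, any control on $(0,T/2)$ can be continued to a forgotten one, by null controllability [12]. Memory changes both facts.

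In the next three theorems the kernels satisfy Assumption 5 below. When $k_0>0$, it only asks that $\hat K_0$ and $\hat N$ be holomorphic, and tend to zero, near infinity in a sector wider than a half plane.

**Theorem 2.** *Let Assumption 5 hold and let $\phi$ be not affine. There is a distribution $h$ with compact support in $(0,+\infty)$, possibly zero and depending only on $\phi$, with the following property. For all $\Omega$, $\Gamma_a$, $T>0$ and $w_0\in\operatorname{Dom}A^\infty$, a switched-off control satisfies $w_f(T;w_0)\in\operatorname{Dom}A^\infty$ if and only if*
$$
f(x,T-t)=\sum_{1\le n\le T/b}g_n(x)\,t\,h^{*n}(t),\qquad g_n\in L^2(\Gamma_a). \tag{3}
$$
*Here $f$ is extended by zero, $h^{*n}$ is the $n$-th convolution power of $h$, and $b=\max\operatorname{supp}h$. If $h=0$, then (3) means $f=0$. In particular, every forgotten control has the form (3).*

Thus the final state determines the switched-off control when $h=0$. Both $h=0$ and $h\neq0$ occur among completely monotone kernels.

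**Theorem 3.**

1. *Under the hypotheses of Theorem 2, we have $h=0$ in each of the following cases:*
   - *(a) the index $\rho$ in Assumption 5 is less than $1$;*
   - *(b) some meromorphic continuation of $\phi$ has a pole in $\mathbb C$, for instance $\phi$ is rational;*
   - *(c) $K=\delta$ and $N\ne0$ is completely monotone.*
2. *Let $b>0$. Let $\Omega$ be an interval controlled at one end point, or a ball controlled on its whole boundary. There is an integrable completely monotone $K_0\neq0$ such that $K=\delta+K_0$, $N=0$ satisfy the hypotheses of Theorem 2, with $h$ real, of class $C^\infty$, and $\max\operatorname{supp}h=b$. All the controls*
$$
f(x,T-t)=t\,h^{*n}(t),\qquad 1\le n\le T/b,
$$
*are forgotten. For the interval, the space of forgotten controls has dimension exactly $\lfloor T/b\rfloor$ for every $T>0$.*

Let $\mathcal R(T)$ be the set of the states $w_f(T)$. Here $f$ ranges either over all switched-off controls or, as in [14], over $\mathcal D(\Gamma_a\times(0,T))$.

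**Theorem 4.** *Let Assumption 5 hold and let $\phi$ be not affine.*

1. *If $0<T_1<T_2$, then $\mathcal R(T_1)$ is a subspace of infinite codimension in $\mathcal R(T_2)$.*
2. *Let $T>0$ and let $w_0\in L^2(\Omega)$ be nonzero, with compact support in $\Omega$. If $f$ is switched off and $w_f(T;w_0)=0$, then $f=0$.*
3. *For every $T>0$, switched-off boundary controls steer all initial states to zero at time $T$ only if $E(T)=0$, that is, only if no control is needed.*

The proof of Theorem 2 starts from a sequence of linear conditions on the control. The main point is that their solutions, divided by $t$, form an algebra under convolution, and that this algebra has a single generator.

The assumptions are stated in Section 1.1, and earlier work is discussed in Section 1.2. Theorems 2, 3 and 4 are proved in Sections 2, 3 and 4. The appendices contain the facts on entire functions that we use and the construction of an auxiliary Riemann surface.

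### 1.1 The assumptions and the representation of the solutions

**Assumption 5.**

1. We have $k_0\ge0$. The kernels $K_0$ and $N$ are real, and $e^{-R_0t}K_0$, $e^{-R_0t}N$ are integrable on $(0,+\infty)$ for some $R_0>0$. For some $\theta_0\in(\pi/2,\pi)$, the transforms $\hat K_0$ and $\hat N$ extend holomorphically to
$$
\Sigma=\{\lambda:\ |\lambda|>R_0,\ |\arg\lambda|<\theta_0\}
$$
and tend to $0$ as $\lambda\to\infty$ in $\Sigma$. Enlarging $R_0$, we have $1+\hat N\ne0$ in $\Sigma$.
2. The symbol maps $\Sigma$ into a sector $\{z\ne0:\ |\arg z|<\beta\}$ with $\beta<\pi$.
3. There is $\rho\in(0,1]$ such that $\phi(cr)/\phi(r)\to c^\rho$ as $r\to+\infty$, for every $c>0$.

Below, $M$ and $c$ denote constants which may change from line to line. We fix $\pi/2<\theta_1<\theta_2<\theta_0$. When $\rho<1$ we take $\theta_1$ so close to $\pi/2$ that
$$
\rho(\pi+2\theta_1)<2\pi. \tag{4}
$$

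**Lemma 6.** *As $\lambda\to\infty$ with $|\arg\lambda|\le\theta_2$, we have, uniformly,*
$$
\frac{\lambda\phi'(\lambda)}{\phi(\lambda)}\to\rho,\qquad \arg\phi(\lambda)-\rho\arg\lambda\to0,\qquad |\phi(\lambda)|=|\lambda|^{\rho+o(1)}.
$$
*For large $R$, the symbol is injective on $D'=\{|\lambda|>R/2,\ |\arg\lambda|<\theta_2\}$.*

**Proof.** By items 1 and 2, $\phi(r)>0$ and the functions $\phi(r\lambda)/\phi(r)$ form a normal family. By item 3 and Vitali's theorem, they converge to $\lambda^\rho$ locally uniformly in $|\arg\lambda|<\theta_0$, $\lambda\ne0$. This gives the first two limits, and the third follows by integration.

For large $R$, the derivative of $s\mapsto\log\phi(e^s)$ has positive real part on the convex set $\log D'$. Hence this function is injective there, and so is $\phi$ on $D'$. ∎

We fix such an $R$ and put $D=\{|\lambda|>R,\ |\arg\lambda|<\theta_1\}$. Our path of integration is $\Lambda=\partial D$, oriented from $\infty e^{-i\theta_1}$ to $\infty e^{i\theta_1}$.

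The symbol is injective and proper on $\overline D$. So the simple curve $\phi(\Lambda)$ divides the plane into $Z_+=\phi(D)$, on its right, and a domain $Z_-\supset(-\infty,0]$, on its left. For small $\epsilon>0$ and large $|z|$, Lemma 6 gives
$$
\begin{aligned}
|\arg z|\le\rho\theta_1-\epsilon&\ \Longrightarrow\ z\in Z_+,\\
|\arg z|\ge\rho\theta_1+\epsilon&\ \Longrightarrow\ z\in Z_-,\\
|\arg z|\le\rho\theta_2-\epsilon&\ \Longrightarrow\ z\in\phi(D').
\end{aligned} \tag{5}
$$
In the first two cases $\operatorname{dist}(z,\phi(\Lambda))\ge1$. The third implication is the first one, applied with an angle close to $\theta_2$.

Let $-\mu_j$ be the distinct eigenvalues of $A$ and let $P_j$ be the corresponding projections. Let $G:L^2(\Gamma_a)\to L^2(\Omega)$ be the Dirichlet map: $Gg$ is harmonic, with boundary value $g$ on $\Gamma_a$ and $0$ elsewhere. It is bounded and injective. Since the only harmonic function in $\operatorname{Dom}A$ is zero,
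$$
Gg\in\operatorname{Dom}A\ \Longrightarrow\ g=0. \tag{6}
$$

As in [14], the solution is defined by its Laplace transform, with $f$ extended by zero:
$$
\hat w=\frac{\phi}{\lambda}(\phi-A)^{-1}w_0+\big[I-\phi(\phi-A)^{-1}\big]G\hat f. \tag{7}
$$
The operators $\phi(\phi-A)^{-1}$ are uniformly bounded on $\Sigma$, by item 2.

For a switched-off control we put
$$
v(t)=f(T-t),\qquad V(\lambda)=\int_a^Te^{\lambda t}v(t)\,dt=e^{\lambda T}\hat f(\lambda),\qquad Y(\lambda)=e^{\lambda T}\hat w(\lambda).
$$
Both $V$ and $Y$ decay exponentially on $\Lambda$. The solution is continuous near $T$, and
$$
w_f(T;w_0)=\frac1{2\pi i}\int_\Lambda Y(\lambda)\,d\lambda. \tag{8}
$$
Indeed, $\|\hat w(\lambda)\|\le M\max\{1,e^{-(T-a)\operatorname{Re}\lambda}\}$ on $\overline D$. For $t>T-a$ we can therefore move the inversion integral of $\hat w/\lambda^2$ to $\Lambda$, and then differentiate twice in $t$.

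#### 1.1.1 Scope of the assumptions

If $k_0>0$, then $\phi(\lambda)/\lambda\to k_0$. Items 2 and 3 then follow from item 1, with $\rho=1$, after enlarging $R_0$. So every system of [14] with $k_0>0$ satisfies Assumption 5.

If $k_0=0$, item 3 says that $\hat K$ is regularly varying. This condition is not imposed in [14], and we do not know whether it can be removed.

The three examples of [14] have the symbols
$$
\frac{\lambda^{1+\gamma}}{1+\lambda^\gamma},\qquad \lambda^\alpha,\qquad \frac{\lambda^{\alpha+\gamma}}{1+\lambda^\gamma},\qquad 0<\alpha,\gamma<1.
$$
They satisfy Assumption 5. Theorem 3 gives $h=0$, by (c) for the first and by (a) for the other two.

We make no claim about distributed controls, or about controls which stay active up to time $T$.

### 1.2 Comments on earlier work

Lack of controllability to zero for the Coleman–Gurtin equation was proved by Guerrero and Imanuvilov [5] for a constant kernel. Halanay and Pandolfi [6] treated $C^1$ kernels, at the times where the resolvent kernel does not vanish. For the Caputo equation with bounded interior controls, see the recent paper [2]. These results allow controls active up to time $T$, and they show that *some* initial state cannot be steered to zero. In the class of controls of [14], Theorem 4 applies to *every* nonzero compactly supported state and to every time.

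The argument of [14] uses the first term of an expansion in powers of $A^{-1}$. Wang, Zhang and Zuazua [18] obtained a complete expansion for an analytic memory term of lower order. Lemma 7 below uses the same idea.

For the heat equation the reachable set does not depend on time; see Seidman [16]. In [6], a Volterra transformation turns a control for the heat equation into a control for the equation with memory which has the same final state. The new control need not be switched off, so there is no conflict with Theorem 4.

The persistence of the past is well known in inverse problems. Kinash and Janno [11] and Janno [9] recover the history of a source from the state on a time *interval*, for completely monotone kernels whose transforms are not meromorphic. Janno and Kian [10] use boundary data on an interval after the source has stopped. For the Caputo equation, Janno [8] recovers a time-dependent source factor from final data. Case (a) of Theorem 3 is close in spirit to this last result, and it is the easy case here. Our contribution concerns mainly $\rho=1$, where uniqueness from one instant can fail. To our knowledge, neither this failure for switched-off boundary controls nor the description (3) has been observed before.

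Several tools come from function theory:

- Vanishing moments are related to compositional factors in the polynomial moment problem; see Pakovich and Muzychuk [13].
- Lemma 10 is a form of the classical analytic configuration of Weierstrass. It plays the role of the greatest common right factor of entire functions, studied by Eremenko and Rubel [3].
- Section 3.2 uses a Loewner slit map and a reflection argument like the one used for comb functions [4].

## 2 The controls which produce a regular state

We prove Theorem 2 in three steps:

1. regularity of the final state is expressed by the vanishing of a sequence of moments;
2. the solutions of the moment conditions are shown to form an algebra;
3. this algebra is shown to have one generator.

### 2.1 The moment conditions

For $k\ge0$ we put
$$
y_k=\frac1{2\pi i}\int_\Lambda\phi^kY\,d\lambda,\qquad
v_k=\frac1{2\pi i}\int_\Lambda\phi^kV\,d\lambda,\qquad
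m_k=\frac1{2\pi i}\int_\Lambda\phi^k\frac{e^{\lambda T}}{\lambda}\,d\lambda.
$$
By (8), $y_0=w_f(T;w_0)$. Formula (7) gives $Y=GV+\phi A^{-1}(Y-e^{\lambda T}w_0/\lambda)$. Therefore
$$
y_k=Gv_k+A^{-1}(y_{k+1}-m_{k+1}w_0). \tag{9}
$$

**Lemma 7.**

1. *Let $w_0\in\operatorname{Dom}A^\infty$. Then $y_0\in\operatorname{Dom}A^\infty$ if and only if $v_k=0$ for all $k$.*
2. *Let $w_0\in L^2(\Omega)$ have compact support in $\Omega$, and let $y_0=0$. Then, for all $k$, we have $v_k=0$ and $y_k=0$ outside $\operatorname{supp}w_0$.*

**Proof.** Let $w_0,y_k\in\operatorname{Dom}A^\infty$. Then (9) and (6) give $v_k=0$. Hence $y_{k+1}=Ay_k+m_{k+1}w_0\in\operatorname{Dom}A^\infty$, and we proceed by induction. Conversely, suppose that all $v_k$ vanish. Then (9) shows, by induction on $n$, that all $y_k$ belong to $\operatorname{Dom}A^n$.

For the second statement, suppose that $y_k=0$ outside $\operatorname{supp}w_0$. By (9), the harmonic function $Gv_k$ agrees near $\partial\Omega$ with an element of $\operatorname{Dom}A$. It is smooth inside $\Omega$, so it belongs to $\operatorname{Dom}A$, and $v_k=0$. Then $y_{k+1}=\Delta y_k+m_{k+1}w_0$ vanishes outside $\operatorname{supp}w_0$. ∎

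### 2.2 The algebra of the solutions

**Lemma 8.** *Let $X$ be a scalar holomorphic function on $\Sigma$, with $|X(\lambda)|\le Me^{-c|\lambda|}$ on $\Lambda$ for some $c>0$. Suppose that $\int_\Lambda\phi^kX\,d\lambda=0$ for all $k\ge0$. Then $X=U(\phi)\phi'$, where $U$ is entire and*
$$
U(z)=\frac1{2\pi i}\int_\Lambda\frac{X(\lambda)}{\phi(\lambda)-z}\,d\lambda\qquad\text{for }z\in Z_-. \tag{10}
$$
*If $\rho<1$, then $X=0$.*

**Proof.** Let $C(z)$ be the right side of (10), for $z\in Z_+\cup Z_-$. Since $(\phi^k-z^k)/(\phi-z)$ is a polynomial in $\phi$,
$$
z^kC(z)=\frac1{2\pi i}\int_\Lambda\frac{\phi^kX}{\phi-z}\,d\lambda.
$$
Let $\sigma>\rho$, so that $|\phi|\le M|\lambda|^\sigma$ on $\Lambda$. In the first two sectors of (5) we obtain $|z^kC(z)|\le M^{k+1}\Gamma(\sigma k+1)$. Optimizing in $k$ gives
$$
|C(z)|\le M\exp(-c|z|^{1/\sigma})
$$
with a new $c>0$.

Since $\theta_1>\pi/2$, we can choose $\sigma$ and $\epsilon$ so that $2(\rho\theta_1-\epsilon)>\pi\sigma$. By (E1) of Appendix A.1, $C$ vanishes in the first sector, hence in $Z_+$.

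The function $U_+=(X/\phi')\circ\phi^{-1}$ is holomorphic on $\phi(D')$, which is a neighbourhood of $\overline{Z_+}$. The function $C$ is the Cauchy integral of $U_+$ along $\phi(\Lambda)$. A local deformation of the path shows that $C|_{Z_-}$ continues across $\phi(\Lambda)$, and that its continuation equals $C+U_+=U_+$ on the side of $Z_+$. So $C|_{Z_-}$ and $U_+$ define one entire function $U$. The identity $X=U(\phi)\phi'$ holds on $D$, hence on $\Sigma$.

If $\rho<1$, then (4) allows us to require also $2(\pi-\rho\theta_1-\epsilon)>\pi\sigma$. Now (E1) gives $C=0$ in $Z_-$, and so $U=0$. ∎

By a *left half plane* we mean any set $\{\operatorname{Re}\lambda\le c\}$ with $c\in\mathbb R$. Let $\mathcal P$ be the algebra of the entire functions $W$ of exponential type such that:

- $|W(\lambda)|\le Me^{a\operatorname{Re}\lambda}$ for $\operatorname{Re}\lambda\le0$, with some $a>0$;
- $W(\lambda)\to0$ as $\lambda\to\infty$ in every left half plane.

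By the Riemann–Lebesgue lemma, $\mathcal P$ contains $\int e^{\lambda t}u(t)\,dt$ for every $u\in L^2$ with compact support in $(0,+\infty)$. Further properties are listed in Lemma 12. We define
$$
\mathcal A=\Big\{W\in\mathcal P:\ \int_\Lambda\phi^kW'\,d\lambda=0\ \text{ for all }k\ge0\Big\}.
$$
By Cauchy's theorem this space depends only on $\phi$.

**Lemma 9.** *A function $W\in\mathcal P$ belongs to $\mathcal A$ if and only if*
$$
W=\widetilde W\circ\phi\quad\text{on }\Sigma, \tag{11}
$$
*with $\widetilde W$ entire and bounded on $Z_-$. In particular, $\mathcal A$ is an algebra. For $W\in\mathcal A$, the function $\widetilde W$ has finite order and*
$$
\frac1{2\pi i}\int_\Lambda\frac{W'(\lambda)}{\phi(\lambda)+\mu}\,d\lambda=\widetilde W'(-\mu),\qquad \mu>0. \tag{12}
$$
*If $\rho<1$, then $\mathcal A=\{0\}$.*

**Proof.** Integration by parts shows that $W\in\mathcal A$ if and only if $\int_\Lambda\phi^kW\phi'\,d\lambda=0$ for all $k\ge0$.

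Let $W\in\mathcal A$. We apply Lemma 8 to $X=W\phi'$ and put $\widetilde W=U$. This gives (11) and the last assertion. Differentiating (10) and integrating by parts gives (12).

By (10), $\widetilde W$ is bounded in the second sector of (5). The remaining large points of $Z_-$ satisfy $\big||\arg z|-\rho\theta_1\big|\le\epsilon$. For small $\epsilon$ they have the form $\phi(\lambda)$ with $\lambda\in D'$ and $\operatorname{Re}\lambda<0$, where $W$ is bounded. So $\widetilde W$ is bounded on $Z_-$. On $Z_+$, (11) and Lemma 6 give $|\widetilde W(z)|\le M\exp(|z|^{2/\rho})$. Hence $\widetilde W$ has finite order.

Conversely, let (11) hold with $\widetilde W$ entire and bounded on $Z_-$. For every $k$, the function $z^k\widetilde W(z)$ is bounded on $\partial Z_-$ and has polynomial growth in $Z_-$. The domain $Z_-$ omits a half line, so the Phragmén–Lindelöf principle shows that $z^k\widetilde W$ is bounded in $Z_-$. We may therefore close $\phi(\Lambda)$ by large circular arcs in $Z_-$, and we find
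$$
\int_\Lambda\phi^kW\phi'\,d\lambda=\int_{\phi(\Lambda)}z^k\widetilde W(z)\,dz=0.\qquad ∎
$$

### 2.3 The generator

Relation (11) links a function on the $\lambda$-plane to a function on the $z$-plane. We shall map both planes into one surface, on which each such pair becomes a single function. The next lemma is proved in Appendix A.2. Its surfaces need not be connected.

**Lemma 10.** *Let $\mathcal F$ be a family of meromorphic functions on a Riemann surface $\mathcal X$. Suppose that some $F_1\in\mathcal F$ is holomorphic and is nonconstant on each component. Then there are a Riemann surface $S$ and a holomorphic surjection $\kappa:\mathcal X\to S$ such that:*

1. *every $F\in\mathcal F$ has the form $\chi_F\circ\kappa$, with $\chi_F$ meromorphic on $S$;*
2. *if $\tau$ is a nonconstant holomorphic map from a domain of $\mathcal X$ into $\mathcal X$, and $F\circ\tau=F$ for all $F\in\mathcal F$, then $\kappa\circ\tau=\kappa$.*

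**Theorem 11.** *Let $\phi$ be not affine and let $\mathcal A\ne\{0\}$. There is $H\in\mathcal A$ such that:*

1. *$\mathcal A=\{p(H):\ p\text{ is a polynomial with }p(0)=0\}$;*
2. *if $X$ and $\widetilde X$ are meromorphic on $\mathbb C$ and $X=\widetilde X\circ\phi$ on $\Sigma$, then $X=\chi\circ H$ with $\chi$ meromorphic on $\mathbb C$.*

**Proof.** By Lemma 9, $\rho=1$. We fix $W\in\mathcal A$, $W\ne0$.

Let $\mathcal X$ be the disjoint union of the $\lambda$-plane and the $z$-plane. Each pair $(X,\widetilde X)$ as in item 2 is a meromorphic function on $\mathcal X$. We apply Lemma 10 to the family of all these pairs, with $F_1=(W,\widetilde W)$ and $\tau=\phi$. The restrictions $\kappa_1,\kappa_2$ of $\kappa$ to the two planes satisfy
$$
\kappa_1=\kappa_2\circ\phi,\qquad W=\chi_W\circ\kappa_1,\qquad \widetilde W=\chi_W\circ\kappa_2. \tag{13}
$$

The images of the two planes intersect, so $S$ is connected. The function $\chi_W$ is holomorphic and nonconstant, so $S$ is not compact. The map $\kappa_1:\mathbb C\to S$ is nonconstant, so $S$ is not covered by the disc. By the uniformization theorem we may take $S=\mathbb C$ or $S=\mathbb C\setminus\{0\}$.

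*The surface is $\mathbb C$.* Otherwise $\kappa_1=e^q$ with $q$ entire, and $W=(\chi_W\circ\exp)\circ q$. The nonconstant periodic function $\chi_W\circ\exp$ has order at least $1$. By (E2b), $q$ is a polynomial, say of degree $n\ge1$.

The equation $W(\lambda)=W(0)$ holds whenever $q(\lambda)-q(0)\in2\pi i\mathbb Z$. For large $r$ it therefore has at least $cr^n$ roots in $|\lambda|\le r$, with $c>0$. Jensen's formula gives $n=1$. Then $W$ is periodic, which contradicts Lemma 12. So $S=\mathbb C$, and $\kappa_1,\kappa_2,\chi_W$ are entire.

*The function $\kappa_1$ is not a polynomial.* Suppose that it has degree $n\ge2$. For large $x>0$, the equation $\kappa_1(\lambda)=\kappa_1(x)$ has the roots $e^{2\pi ij/n}x+O(1)$, and one of them has negative real part. By (13), $W$ is then bounded on the positive axis. This contradicts Lemma 12.

Suppose that the degree is $1$. We may take $\kappa_1(\lambda)=\lambda$, so that $\widetilde W=W\circ\kappa_2$. Since $\widetilde W$ has finite order and $W$ has order $1$, (E2b) shows that $\kappa_2$ is a polynomial. From $\kappa_2(\phi(\lambda))=\lambda$ and $|\phi(\lambda)|=|\lambda|^{1+o(1)}$ we see that its degree is $1$. Hence $\phi$ is affine, which is excluded.

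*After a translation of $S$, we have $\kappa_1\in\mathcal P$.* By the previous step and (E2b), $\chi_W$ has order zero. By (E3), there are arbitrarily large circles on which its minimum modulus is arbitrarily large.

Let $\Pi$ be a left half plane. Since $W$ is bounded on $\Pi$, the connected set $\kappa_1(\Pi)$ avoids a sequence of such circles, and so it is bounded. The cluster set of $\kappa_1$ as $\lambda\to\infty$ in $\Pi$ is therefore compact and connected. It consists of zeros of $\chi_W$, so it is a single point. This point does not depend on $\Pi$, because the half planes are nested. We translate $S$ so that the point is $0$, and we put
$$
H=\kappa_1,\qquad \widetilde H=\kappa_2.
$$
Let $m$ be the order of the zero of $\chi_W$ at $0$. Then $|H|^m\le M|W|$ for large $\lambda$ with $\operatorname{Re}\lambda\le0$. By (E2a), $H$ has exponential type. Hence $H\in\mathcal P$.

*Conclusion.* Item 2 is item 1 of Lemma 10. Now let $X\in\mathcal A$. By Lemma 9, $X=\chi\circ H$. The function $\chi$ is entire because $H$ is surjective, and $H$ has positive type (Lemma 12). So $\chi$ is a polynomial by (E2c). Letting $\lambda\to-\infty$ gives $\chi(0)=0$.

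In particular $\chi_W$ is a nonconstant polynomial. Since $\widetilde W=\chi_W(\widetilde H)$ is bounded on $Z_-$, so is $\widetilde H$. By Lemma 9, $H$ and all its positive powers belong to $\mathcal A$. ∎

**Proof of Theorem 2.** If $\mathcal A=\{0\}$ we put $h=0$. Otherwise $h$ is the distribution given by Lemma 12, for which $H(\lambda)=\langle h,e^{\lambda t}\rangle$. The type of $H$ is $b=\max\operatorname{supp}h$.

For a switched-off control, let
$$
\mathbf W(\lambda)=\int_a^Te^{\lambda t}\,\frac{v(t)}t\,dt,\qquad\text{so that}\quad\mathbf W'=V.
$$
By Lemma 7, $w_f(T;w_0)\in\operatorname{Dom}A^\infty$ if and only if $\langle\mathbf W,g\rangle\in\mathcal A$ for every $g\in L^2(\Gamma_a)$. When $h=0$, this means $f=0$.

Let $h\ne0$. The type of $p(H)$ is $b\deg p$, while the type of $\langle\mathbf W,g\rangle$ is at most $T$. So the condition reads
$$
\langle\mathbf W,g\rangle=\sum_{1\le n\le T/b}c_n(g)H^n\qquad\text{for every }g.
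$$
We evaluate this identity at $\lfloor T/b\rfloor$ points where $H$ takes distinct nonzero values, and solve the Vandermonde system. This shows that $c_n(g)=\langle g_n,g\rangle$ for some $g_n\in L^2(\Gamma_a)$. The condition is thus $\mathbf W=\sum g_nH^n$, which is (3). ∎

## 3 Kernels with and without forgotten controls

### 3.1 The cases in which the control is determined

We prove the first part of Theorem 3. Case (a) is contained in Lemma 9.

In case (b), let $W\in\mathcal A$. The identity (11) persists along the continuation of $\phi$, away from its poles. Near a pole, $\phi$ takes all large values while $W$ stays bounded. So $\widetilde W$ is bounded, hence constant, and $W=0$.

In case (c), Bernstein's theorem gives $\hat N(\lambda)=\int(\lambda+s)^{-1}\,d\nu(s)$, with a nonzero positive measure $\nu$ on $[0,+\infty)$. Let $\mathbb H$ be the open upper half plane. For $\lambda\in\mathbb H$ we have $-\arg\lambda\le\arg(1+\hat N(\lambda))<0$. So $\phi$ is holomorphic in $\mathbb H$, and its argument lies between $\arg\lambda$ and $2\arg\lambda$. The open set
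$$
O=\{\lambda\in\mathbb H:\ \operatorname{Im}\phi(\lambda)<0\}
$$
is therefore contained in $\{\operatorname{Re}\lambda<0\}$.

The set $O$ is not empty. Otherwise $\operatorname{Im}\phi\ge0$ on $\mathbb H$, while $\phi>0$ on $(0,+\infty)$ and $\phi(0+)=0$. Such a function is a complete Bernstein function [15, Theorem 6.2], hence concave on $(0,+\infty)$. Then $\phi(r)/r$ would be nonincreasing. But $\phi(r)/r=1/(1+\hat N(r))$ is strictly increasing.

Suppose that $\mathcal A\ne\{0\}$. The space $\mathcal A$ is invariant under $W\mapsto\overline{W(\bar\lambda)}$, so it contains some $W\ne0$ which is real on the real axis. Then $\widetilde W$ is real on the real axis too, and (11) holds in $\mathbb H$.

At each point of $\partial O$, either $\lambda$ or $\phi(\lambda)$ is real. Hence $\operatorname{Im}W=0$ on $\partial O$. Moreover $W\to0$ at infinity in $O$. The maximum principle gives $\operatorname{Im}W=0$ in $O$. So $W$ is constant, hence zero, a contradiction. ∎

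### 3.2 A completely monotone kernel which forgets

We prove the second part of Theorem 3. We first construct $\widetilde W$ from a control forgotten by the heat equation. Then we find a symbol for which $\widetilde W\circ\phi$ is entire.

*The function $\widetilde W$.* Let $g=1$ on $\Gamma_a$. Let $\nu_1<\nu_2<\cdots$ be those $\mu_j$ for which $P_jGg\ne0$. For the ball they belong to radial eigenfunctions. In both geometries $\nu_j\ge cj^2$ with $c>0$. So
$$
B_1(z)=\prod_j\Big(1+\frac z{\nu_j}\Big)\qquad\text{satisfies}\qquad |B_1(z)|\le e^{M|z|^{1/2}}.
$$
Let $\ell=b/3$ and let $a_n$ be proportional to $n^{-3/2}$, with $\sum a_n=\ell$. We put
$$
B_2(z)=e^{2\ell z}\prod_{n\ge1}\frac{\sinh a_nz}{a_nz}.
$$
The $n$-th factor is bounded by $e^{a_n|\operatorname{Re}z|}\min\{1,1/(a_n|z|)\}$. Hence, for some $c>0$,
$$
|B_2(z)|\le M\exp\big(2\ell\operatorname{Re}z+\ell|\operatorname{Re}z|-c|z|^{2/3}\big).
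$$
The zeros of $B_2$ are nonzero and purely imaginary, and $x^{-1}\log B_2(x)\to b$ as $x\to+\infty$.

The function $xB_1(x)B_2(x)$ decays exponentially as $x\to-\infty$, so its moments on $(-\infty,0)$ cannot all vanish. We can therefore choose $k\ge1$ and $\gamma\in\mathbb R$ such that
$$
Q(z)=(1+\gamma z^k)B_1(z)B_2(z)\qquad\text{satisfies}\qquad\int_{-\infty}^0Q(x)\,dx=0.
$$
By the Paley–Wiener theorem, $Q(z)=\int e^{zt}u(t)\,dt$, where $u$ is real, smooth and supported in $[\ell,b]$, with $\max\operatorname{supp}u=b$. We define
$$
\widetilde W(z)=\int e^{zt}\,\frac{u(t)}t\,dt.
$$
Then
$$
\widetilde W'=Q,\qquad \widetilde W'(-\nu_j)=0\ \text{ for all }j,\qquad \widetilde W(0)=0,\qquad\widetilde W'(0)=1. \tag{14}
$$

*The kernel.* We choose $z_0=-\nu_j$ with $1+\gamma z_0^k\ne0$. It is a simple zero of $Q$. Near $z_0$ we have $\widetilde W=\widetilde W(z_0)\pm\eta^2$, where $\eta$ is a local coordinate which is real on the real axis and has $\eta'(z_0)>0$. For small $\epsilon>0$, let
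$$
L=\eta^{-1}\big(i[0,\epsilon]\big).
$$
This arc starts at $z_0$ and otherwise lies in $\mathbb H$. The function $\widetilde W$ is real on $L$.

Let $\phi$ be the conformal map of $\mathbb H$ onto $\mathbb H\setminus L$, normalized by $\phi(\lambda)=\lambda+O(1)$ at infinity and $\phi(0)=0$. It extends continuously to $\mathbb R$. It maps a compact interval $I$ onto $L$, and the two complementary half lines increasingly onto $(-\infty,z_0)$ and $(z_0,+\infty)$. Since $z_0<0$, we have $I\subset(-\infty,0)$. By reflection, $\phi$ is holomorphic and injective in $\mathbb C\setminus I$.

The Schwarz integral formula and the condition $\phi(0)=0$ give
$$
\phi(\lambda)=\lambda+\frac1\pi\int_I\Big(\frac1{x-\lambda}-\frac1x\Big)\operatorname{Im}\phi(x+i0)\,dx
=\lambda\Big(1+\int_{-I}\frac{m(s)}{\lambda+s}\,ds\Big),
$$
where $m(s)=\operatorname{Im}\phi(-s+i0)/(\pi s)$. The function $m$ is continuous, nonnegative and not identically zero. So $\phi$ is the symbol of
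$$
K=\delta+K_0,\qquad K_0(t)=\int_{-I}e^{-st}m(s)\,ds,\qquad N=0.
$$
The kernel $K_0$ is completely monotone and decays exponentially. Assumption 5 holds, and $\phi$ is not affine. Since $0<\arg\phi(\lambda)<\arg\lambda$ in $\mathbb H$, the assumptions of [14] hold as well.

*The forgotten controls.* The function $W=\widetilde W\circ\phi$ is holomorphic in $\mathbb H$ and continuous up to $\mathbb R$. It is real on $\mathbb R$, because $\phi(\mathbb R)=\mathbb R\cup L$. By reflection, $W$ is entire.

Since $\phi(\lambda)-\lambda$ is bounded, $W$ satisfies the same Paley–Wiener estimates as $\widetilde W$ and has the same type. Hence $W(\lambda)=\int e^{\lambda t}h_1(t)\,dt$, where $h_1$ is real, smooth and supported in $[\ell,b]$, with $\max\operatorname{supp}h_1=b$. The domain $Z_-$ lies in a left half plane, so $W\in\mathcal A$ by Lemma 9.

Let $nb\le T$ and $f(x,T-t)=t\,h_1^{*n}(t)$. Then $V=(W^n)'g$. From (7), (8) and (12) we get
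$$
P_jw_f(T)=\mu_j\,(\widetilde W^n)'(-\mu_j)\,P_jGg.
$$
This vanishes for every $j$, by (14). So $f$ is forgotten.

*The function $W$ is a generator.* By Theorem 11, $W=p(H)$ with $p(0)=0$. Since $W'=Q(\phi)\phi'$ outside $I$, the zeros of $W'$ lie in some left half plane.

Suppose that $p'(\xi)=0$ with $\xi\ne0$. The equation $H=\xi$ has infinitely many roots, by Lemma 12, and they are all zeros of $W'$. This is impossible, because $H\to0$ in that half plane. So $p$ is a monomial. By (14), $W$ has a simple zero at $0$, and thus $\deg p=1$. We may therefore take $h=h_1$.

For the interval, $L^2(\Gamma_a)$ has dimension one. The $\lfloor T/b\rfloor$ controls just found are linearly independent, and by Theorem 2 they span all the forgotten controls. ∎

The same symbol arises from $K=\delta$ and $1+\hat N=1/(1+\hat K_0)$. Forgotten controls thus exist for some Coleman–Gurtin equations too, and complete monotonicity cannot be omitted in case (c).

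## 4 The reachable sets and controllability to zero

We prove Theorem 4.

*Item 1.* By (7) and (8), the state $w_f(T)$ depends only on the function $v(t)=f(T-t)$, extended by zero. Hence $\mathcal R(T_1)\subseteq\mathcal R(T_2)$.

We fix a nonzero $g\in\mathcal D(\Gamma_a)$. To each $u\in\mathcal D(T_1,T_2)$ we associate the class, in $\mathcal R(T_2)/\mathcal R(T_1)$, of the state produced by $v=gu$. If this class is zero, there is $v_1$, supported in $(0,T_1]$, such that $gu-v_1$ corresponds to a forgotten control. By Theorem 2, $u$ belongs to the span of the restrictions to $(T_1,T_2)$ of the distributions $t\,h^{*n}$, $n\le T_2/b$. So our linear map has a finite-dimensional kernel, and its range has infinite dimension.

*Item 2.* Suppose that $f\ne0$. By item 2 of Lemma 7, all the moments $v_k$ vanish. As in the proof of Theorem 2, it follows that $\mathcal A\ne\{0\}$ and
$$
V=\sum_ng_n(H^n)'=\phi'\sum_ng_n\,(\widetilde H^n)'(\phi),
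$$
where the sums are finite.

Some $P_jw_0$ is nonzero. It is real analytic in the connected set $\Omega$, so it does not vanish identically on $\Omega\setminus\operatorname{supp}w_0$. We choose $\eta\in\mathcal D(\Omega\setminus\operatorname{supp}w_0)$ with $\langle P_jw_0,\eta\rangle\ne0$. The functions
$$
r(z)=\langle z(z-A)^{-1}w_0,\eta\rangle,\qquad r_n(z)=\langle[I-z(z-A)^{-1}]Gg_n,\eta\rangle
$$
are meromorphic on $\mathbb C$, and $r\not\equiv0$. By (7),
$$
\langle Y,\eta\rangle=\frac{e^{\lambda T}}\lambda\,r(\phi)+\phi'\sum_n(\widetilde H^n)'(\phi)\,r_n(\phi).
$$

Lemma 7 also gives $\langle y_k,\eta\rangle=0$ for all $k$. By Lemma 8, $\langle Y,\eta\rangle=U(\phi)\phi'$ with $U$ entire. We divide by $H'=\widetilde H'(\phi)\phi'$ and obtain
$$
\frac{e^{\lambda T}}{\lambda H'(\lambda)}=\Bigg(\frac{U-\sum_n(\widetilde H^n)'\,r_n}{r\,\widetilde H'}\Bigg)\big(\phi(\lambda)\big).
$$
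By item 2 of Theorem 11, there is a meromorphic function $\chi$ such that
$$
\frac{e^{\lambda T}}\lambda=\chi(H(\lambda))\,H'(\lambda)\qquad\text{on }\mathbb C. \tag{15}
$$

The left side has a pole at $0$, so $\chi$ has a pole at $H(0)$, of some order $n\ge1$. At a root of $H(\lambda)=H(0)$ of multiplicity $m$, the right side of (15) then has a pole of order $nm-m+1\ge1$. There are infinitely many such roots, by Lemma 12, while the left side has only one pole. This contradiction shows that $f=0$.

*Item 3.* If all initial states can be steered to zero, then item 2 gives $E(T)w_0=0$ for every compactly supported $w_0$. These states are dense in $L^2(\Omega)$, and $E(T)$ is bounded. So $E(T)=0$. ∎

## A Appendices

### A.1 Facts on entire functions

We write $\mathsf M(r,F)=\max_{|z|=r}|F(z)|$.

**(E1)** Let $F$ be holomorphic for large $|z|$ in a sector of opening greater than $\pi\sigma$. If $|F(z)|\le M\exp(-c|z|^{1/\sigma})$ there, with $c>0$, then $F=0$. After a rotation, the substitution $\zeta=z^{1/\sigma}$ and a translation, this follows from Carlson's theorem for a half plane [17, §5.8].

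**(E2)** (Pólya; see [7, Chapter 2].) There is an absolute constant $c>0$ such that
$$
\mathsf M(r,\chi\circ q)\ge\mathsf M\big(c\,\mathsf M(r/2,q),\chi\big)
$$
for all entire $\chi$ and $q$ with $q(0)=0$. For nonconstant entire $\chi$ and $q$ this has the following consequences, in which the condition $q(0)=0$ is removed by a translation.

- (a) If $\chi\circ q$ has exponential type, so has $q$.
- (b) If $\chi\circ q$ has finite order, then $q$ is a polynomial or $\chi$ has order zero.
- (c) If $\chi\circ q$ has exponential type and $q$ has positive exponential type, then $\chi$ is a polynomial.

For (a), use that $\mathsf M(s,\chi)$ grows at least linearly. Statement (b) is [7, Theorem 2.9]. In (c), the inequality bounds $\mathsf M(s,\chi)$ by a fixed power of $s$ along a sequence $s\to\infty$, and Cauchy's estimates apply.

**(E3)** (Wiman; see [1, Chapter 3].) A nonconstant entire function $\chi$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|\chi(z)|=\infty$.

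**Lemma 12.** *Let $W\in\mathcal P$, $W\ne0$. Then $W(\lambda)=\langle u,e^{\lambda t}\rangle$ for a distribution $u$ with compact support in $(0,+\infty)$, and the type of $W$ is $\max\operatorname{supp}u>0$. The function $W$ is unbounded on the positive axis, is not periodic, and takes every complex value infinitely often.*

**Proof.** The first assertion is the Paley–Wiener–Schwartz theorem.

If $W$ were bounded on the positive axis, the Phragmén–Lindelöf principle in the two right quadrants would make it bounded on $\mathbb C$, hence zero.

If $W$ had a period $\omega\neq0$, we could assume $\operatorname{Re}\omega\le0$. Then $W(\lambda)=\lim_nW(\lambda+n\omega)=0$ for every $\lambda$.

If $W-\xi$ had finitely many zeros, Hadamard's theorem would give $W=\xi+q(\lambda)e^{c\lambda}$, with $q$ a polynomial and $c\in\mathbb C$. Such a function tends to zero at both ends of the imaginary axis only if it vanishes identically. ∎

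### A.2 The proof of Lemma 10

An *element* is a family $(a_F)_{F\in\mathcal F}$ of meromorphic functions on a common disc centred at $\xi=0$, such that:

- $a_{F_1}(\xi)=c+\xi^n$ for some $c\in\mathbb C$ and $n\ge1$;
- no nontrivial rotation of $\xi$ leaves all the $a_F$ invariant.

We identify two elements if they agree near $0$ after a rotation by an $n$-th root of unity.

*The map $\kappa$.* For each $x\in\mathcal X$ there is a unique element $\kappa(x)$ such that $F=a_F\circ\xi$ for all $F$, for some holomorphic germ $\xi$ vanishing at $x$.

To see this, choose a coordinate $\zeta$ on a disc around $x$ in which $F_1=F_1(x)+\zeta^m$. The rotations of $\zeta$ which preserve every $F$ form a cyclic group, whose order $l$ divides $m$. The choice $\xi=\zeta^l$ gives existence. In any representation we have $\xi^n=\zeta^m$. So $n$ divides $m$, and $\xi=\omega\zeta^{m/n}$ with $\omega^n=1$. Then $m/n$ divides $l$, and the second property of an element forces $m/n=l$. This gives uniqueness.

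By uniqueness, the construction commutes with pulling the family back by a nonconstant holomorphic map. This proves item 2.

*The charts.* We apply the same construction to a family $(a_F)$ on its own disc. This gives a map $\iota$ from the disc to the set of elements.

The map $\iota$ is injective. Indeed, if $\iota(\xi_1)=\iota(\xi_2)$, then $\xi_2=\omega\xi_1$ with $\omega^n=1$. If $\xi_1\ne0$, the equality of the elements says that $a_F(\omega\xi)=a_F(\xi)$ near $\xi_1$, for all $F$. This identity extends to the disc, so $\omega=1$.

We use the maps $\iota$ as parametrizations. The compatibility with pull-backs shows that the transition maps are holomorphic, and that $\kappa=\iota\circ\xi$ near $x$. So $\kappa$ is holomorphic and open.

*The Hausdorff property.* Elements with different values of $c$ are separated by the continuous function $c$. Let $(a_F)$ and $(a'_F)$ have the same $c$, with exponents $n$ and $n'$. We restrict them to the discs $|\xi|^n<r$ and $|\xi'|^{n'}<r$.

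Suppose that the images of these discs meet. If they meet at the centres, the elements are equal. Otherwise, for some $\omega$ with $\omega^n=1$, we have
$$
a_F(\omega\zeta^{n'})=a'_F(\zeta^n)\qquad\text{for all }F
$$
near a point of the disc $|\zeta|^{nn'}<r$, hence on all of it. Uniqueness at $\zeta=0$ shows again that the elements are equal.

Finally we take $S=\kappa(\mathcal X)$, and we define the value of $\chi_F$ at an element to be $a_F(0)$. In each chart $\chi_F\circ\iota=a_F$. So $\chi_F$ is meromorphic, and $F=\chi_F\circ\kappa$. ∎
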